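# A Square-Root Limit to Keeping Your Options Open

Claude

*Autonomous unpublished manuscript*

**Abstract**

When idle projects are costly to maintain, an experimenter with two exponential projects may give the weaker one a last chance and then discard it (Forand 2010). I ask how well any tractable rule can do when there are $n$ projects and trials generate interim news. For independent finite-state Markov projects with constant, project-specific maintenance costs, I compute in polynomial time a culling strategy, which never returns to a project it has left, that earns at least a fraction $1/(5\sqrt n+2)$ of the optimal payoff. The exponent is the best possible unless P = NP: approximating the optimal payoff within a factor $n^{1/2-\gamma}$ is NP-hard for every $\gamma\in(0,1/2)$. Without any complexity assumption, every culling strategy, and every rule that only compares a fixed number of indices per project, can be held to a fraction $O(1/\sqrt n)$. These lower bounds hold with good and bad projects, a single prize, a common success rate and a common maintenance cost. They are worst-case bounds, and use rates and costs whose ratios are exponentially large.

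## 1 Introduction

A laboratory that shelves a project must go on paying for its staff and equipment, or give the project up. How much it pays depends on how long its other projects occupy the bench. Projects with independent prospects are therefore linked, and a manager cannot assess them one at a time.

Forand (2010) introduced these maintenance costs into a bandit model and solved the case of two exponential projects. The solution has a simple feature, the culling rule: if the weaker project is given priority, it keeps priority until it succeeds or is discarded. He argues that additional exponential projects raise no new conceptual difficulty, and suggests that his arguments, which combine Gittins indices with a recursion on the set of maintained projects, may extend to more general bandits. He also observes that no Gittins index representation exists, and leaves open how an index policy should be defined when it must govern discarding as well as trials.

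In this paper, I determine how much a tractable extension of this kind can deliver for finite-state Markov projects. With $n$ projects, the best guarantee is a fraction of about $1/\sqrt n$ of the optimal payoff. A culling strategy achieves it. No polynomial-time method improves the exponent, under standard complexity assumptions. No rule that compares a fixed number of indices per project improves the guarantee by more than a constant factor, however much computation goes into the indices. The lower bounds keep Forand's types and payoffs, and change only what the experimenter observes during trials. With no maintenance costs, the same problems are solved exactly by a Gittins index.

An example shows the source of the difficulty. An experimenter is committed to completing two projects. Each is worth 1 on its own, net of direct costs, and costs 1 per period while idle. A project of kind $A$ needs a study lasting 400 periods with probability $1/10$. A project of kind $B$ needs a study lasting 40,000 periods with probability $1/100$. Otherwise a project takes no time. She learns which studies are needed after committing, and if both are needed she runs the shorter one first. Expected maintenance costs are

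$$
AA:\ \frac{400}{10\cdot 10}=4,\qquad BB:\ \frac{40{,}000}{100\cdot 100}=4,\qquad AB:\ \frac{400}{10\cdot100}=0.4 .
$$

A mixed pair is worth $1.6$, while a matched pair is worth $-2$. Projects interfere when their risks of delay lie on the same time scale. A project can carry risks on many scales, so choosing compatible projects can be as hard as choosing disjoint sets. The experimenter in the model is not committed, however: she can abandon a study, or wait for news on one project before investing in another. Closing off these responses takes about $N$ copies of each of $N$ projects, which accounts for the square root.

The index theorem is due to Gittins (1979). Banks and Sundaram (1994) show that it fails with switching costs, for which Asawa and Teneketzis (1996) study a rule with two indices per project. Banks and Sundaram's result, like Forand's observation, concerns exact optimality and does not bound the loss. Papadimitriou and Tsitsiklis (1999) prove PSPACE-hardness for restless bandits, whose idle projects change state; idle projects here do not. Exact optimisation is NP-hard for search with optional inspection (Fu et al. 2022), which nevertheless has an approximation scheme, and for selecting and sequencing unreliable jobs (Agnetis et al. 2025). I know of no published approximation guarantee or hardness result for bandits with maintenance costs.

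The closest positive results concern finite-horizon Bayesian bandits without maintenance costs. There, strategies that never return to a project are within a factor 8 of optimal (Farias and Madan 2011), and indeed within a factor arbitrarily close to 2 (Guha and Munagala 2013). From that work I borrow the device of restricting a strategy to one project. I also use the rent-or-buy rule of Karlin et al. (1988) and the pairwise accounting of delays that is standard in scheduling. The argument against index rules is modelled on the multi-party disjointness problem of Alon et al. (1999).

Section 2 describes the model. Section 3 gives the guarantee for culling. Section 4 constructs the hard problems and states the lower bounds. Section 5 treats complementary projects and maintenance costs that change as a project advances. All proofs are in the Appendix.

## 2 Model

There are $n$ independent projects. Project $i$ has a finite set of states $X_i$, an initial state and a maintenance cost $k_i>0$. A *trial* of project $i$ in state $x$ has length $t(x)>0$ and expected payoff $R(x)\in\mathbf R$, net of direct costs. Its outcome is drawn from a distribution $Q(x,\cdot)$ on $X_i\cup\{\varnothing,\dagger\}$. An outcome in $X_i$ is the project's new state. Outcome $\varnothing$ closes the project, and outcome $\dagger$ ends all experimentation. From every state, repeated trials lead to $\varnothing$ or $\dagger$ with probability one.

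During the trial, every other maintained project $j$ keeps its state and costs $k_jt(x)$. Before each trial the experimenter may discard any projects, freely and irreversibly. Closed and discarded projects cost nothing. A *strategy* chooses discards and trials as a possibly random function of the history. Its payoff is the expected sum of trial payoffs less maintenance costs. Let $U\ge0$ be the optimal payoff. In statements about computation, all data are rational numbers written in binary.

Discounting is represented by $\dagger$, as in the following special case, to which the main lower bounds apply. In a *research problem*, time is continuous and is discounted at rate $r>0$. Each project is *Good* or *Bad*. A *Good* project succeeds at rate $G$ while on trial, and a *Bad* project never does. The first success pays 1 and ends experimentation. Trials cost $\overline k\in(0,G)$ per unit of time, and each idle project costs $\underline k>0$. So far this is Forand's model.

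The difference is interim news. While on trial, a project moves among finitely many observable states at rates that may depend on its type. I require that the probability $p(x)$ that it is *Good* depend only on its current state $x$. A project known to be *Bad* is closed. Let $\ell(x,y)$ be the rate of moving from $x$ to $y$, averaged over types, and let $\ell(x)=Gp(x)+\sum_y\ell(x,y)$. A trial runs until the next event, so that

$$
t(x)=\frac1{r+\ell(x)},\quad R(x)=(Gp(x)-\overline k)t(x),\quad Q(x,y)=\ell(x,y)t(x),\quad Q(x,\dagger)=(r+Gp(x))t(x).
$$

As usual in finite continuous-time decision problems, the experimenter loses nothing by revising her decisions only at events (Puterman 1994, Chapter 11).

### 2.1 Preliminaries: Accounting for Delays

Given a strategy, let $T_i$ be the total length of the trials of project $i$, let $Y_i$ be the sum of $R(x)$ over those trials, and let $E_i$ be the event that one of them has outcome $\dagger$.

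**Lemma 1.** *Fix any strategy.*

*i. On every path, the cost of maintaining $i$ during trials of $j$, plus that of maintaining $j$ during trials of $i$, is at least $\min\{k_jT_i,k_iT_j\}$.*

*ii. For each $i$, some randomised stopping rule for project $i$ alone produces the same joint distribution of $(Y_i,T_i,\mathbf 1_{E_i})$.*

## 3 Benchmark: What Culling Guarantees

A *culling strategy* fixes a list of projects and discards the rest. It takes the listed projects in order, gives each one uninterrupted spell of trials, and discards it before trying the next. It may also discard waiting projects at any time. Every spell is thus a last chance. This class is narrower than Forand's optimal policies, which may try the stronger project before culling the weaker one.

Label the projects so that $k_1\le\dots\le k_n$, and let $m=\lceil 5\sqrt n/2\rceil$. Consider the lists

$$(i,\ i-m,\ i-2m,\ \dots),\qquad i=1,\dots,n.$$

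While project $i$ is on trial, the queue behind it costs $K_i=k_{i-m}+k_{i-2m}+\cdots$ per unit of time. Allow the experimenter three choices: move on to the queue, discard the whole queue, or run another trial while keeping it. The value $v_i$ of the list headed by $i$ is then $f_i$ evaluated at the initial state, where $v_i=0$ for $i\le0$ and

$$
\begin{aligned}
u_i(x)&=\max\Big\{0,\ R(x)+\sum_{y\in X_i}Q(x,y)u_i(y)\Big\},\\
f_i(x)&=\max\Big\{v_{i-m},\ u_i(x),\ R(x)-K_it(x)+\sum_{y\in X_i}Q(x,y)f_i(y)+Q(x,\varnothing)v_{i-m}\Big\}.
\end{aligned}\tag{1}
$$

**Proposition 1.** *In every problem of Section 2, a culling strategy with payoff $w=\max_iv_i$ can be computed in polynomial time, and*

$$w\ge\frac{U}{5\sqrt n+2}.$$

The lists depend only on the ranking of maintenance costs. Their spacing balances two losses. Keeping one list out of $m$ loses a factor of order $m$. Forgoing the ability to interleave projects loses a factor of the order of a list's length, $n/m$. The proof shows that these losses add rather than multiply. Delay costs are quadratic in the number of projects that run long, so even an optimal strategy cannot afford many of them.

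## 4 Limits to Experimentation with Maintenance Costs

Throughout this section, fix any rational $G>\overline k>0$ and $r>0$. The projects and the common maintenance cost $\underline k$ vary with the problem.

### 4.1 When Projects Cannot Be Kept Together

Let $A_1,\dots,A_N$ be nonempty subsets of $\{1,\dots,M\}$, with $N\ge2$. Set

$$c=8N,\qquad n=cN,\qquad L=cM,\qquad t_0=1,\qquad t_e=cL^{2e}\quad(1\le e\le M),$$

$$\overline T=t_0+\dots+t_M,\qquad H=n\overline T,\qquad \delta=n^{-2},\qquad \rho=\frac{H/c-1}{\delta}.$$

To a set $A=\{e_1<\dots<e_q\}$ associate the following project, writing $e_0=0$.

- The first trial is a *screening* of length $\delta$. With probability $1/c$ the project *passes* and moves to stage 0. Otherwise it closes.
- A trial at stage $e_j$ has length $t_{e_j}$. If $j<q$, it leads to stage $e_{j+1}$ with probability $L^{-(e_{j+1}-e_j)}$. In all other cases it ends in a *verdict*, which closes the project.
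- A trial of length $t$ has direct cost $\rho t$. A verdict pays $H+\rho D$, where $D$ is the total length of the stages visited.

A project that has passed reaches stage $e\in A$, if pursued, with probability $L^{-e}$. The *auxiliary problem* consists of $c$ independent copies of the project for each of $A_1,\dots,A_N$. Maintenance costs are 1 and there is no discounting.

The *opening phase* of a play consists of all screenings before the first trial at stage 0, or of the whole play if there is no such trial. Let $J$ be the set of projects that pass in the opening phase. Let $C(J)$ be the number of pairs in $J$ whose sets intersect. Two copies of the same project count as such a pair.

**Lemma 2.** *In the auxiliary problem:*

*i. every strategy earns at most $c\,\mathbf E[\,|J|-C(J)\,]$;*

*ii. if $a$ of the sets $A_1,\dots,A_N$ are pairwise disjoint, some strategy earns at least $ca/2$;*

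*iii. every culling strategy earns at most $c$.*

Each screening is a large investment with an expected surplus of only 1. An unscreened project is therefore not worth maintaining through a stage-0 trial, while a project that has passed is too valuable to abandon. The experimenter must in effect commit to a portfolio before learning anything about its delays.

The next lemma turns this construction into a research problem. News arrives quickly, and a verdict occasionally reveals that the project is *Good*. Until that happens, histories in the two problems are identified, so a strategy for the research problem *induces* one for the auxiliary problem.

**Lemma 3.** *Given $N$ and $M$, there are numbers $\underline k\in(0,\overline k)$ and $\eta>0$, and a research project for each nonempty $A\subseteq\{1,\dots,M\}$, each computable in time polynomial in $N$ and $M$, with the following properties. Take any $A_1,\dots,A_N$ and form the research problem with $c$ copies of each corresponding project.*

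*i. A strategy whose induced strategy earns $V$ in the auxiliary problem earns at most $\eta(V+1)$.*

*ii. If some strategy earns $V$ in the auxiliary problem, then $U\ge\eta(V-1)$.*

Let $\alpha$ be the largest number of pairwise disjoint sets among $A_1,\dots,A_N$. Deleting one member of each intersecting pair shows that $|J|-C(J)\le\alpha$. Lemmas 2 and 3 then place $U/\eta$ between $4N\alpha-1$ and $8N\alpha+1$, so that

$$3N\alpha\le U/\eta\le9N\alpha.\tag{2}$$

### 4.2 What Computation Can Achieve

To approximate a number $z$ within a factor $F$ is to output a number in $[z/F,z]$. I use the following theorem of Zuckerman (2007), which derandomises a result of Håstad (1999): for every $\gamma\in(0,1)$, it is NP-hard to approximate the size of the largest independent set of an $N$-vertex graph within a factor $N^{1-\gamma}$.

A *polynomial-time strategy* is a randomised polynomial-time algorithm that maps a problem and a history to the next decision.

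**Proposition 2.** *Fix $\gamma\in(0,1/2)$ and consider research problems with $n$ projects.*

*i. It is NP-hard to approximate $U$ within a factor $n^{1/2-\gamma}$.*

*ii. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time strategy earns at least $U/n^{1/2-\gamma}$ in all such problems.*

Together, Propositions 1 and 2 identify the best exponent for efficient methods as $1/2$, whether maintenance costs are common or project-specific. A recursion on the set of maintained projects can still find the optimum, but under these complexity assumptions no polynomial-time shortcut through it has a better exponent than culling.

### 4.3 What Indices Can Achieve

Some restriction is needed to give content to the notion of an index, since one real number can encode a whole project. I keep the defining feature of the Gittins rule, which is that indices are used only through comparisons.

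An *index rule of dimension $d$* assigns a vector in $\mathbf R^d$ to each project in each state. The vector may depend in any way on that project's description and label, on $n$ and on $(G,\overline k,\underline k,r)$. It may not depend on the other projects. Trials and discards may be any random function of these common parameters, of past decisions and closures, and of the ranking, ties included, of all index coordinates observed so far.

This covers staying with the winner, Gittins indices adjusted for maintenance costs, and separate indices for trying and for discarding. Fixed thresholds are covered by using constant coordinates. The indices need not be computable, and $d$ may depend on $n$.

Such a rule cannot tell a portfolio of compatible projects from one in which all projects interfere.

**Lemma 4.** *For all $N\ge2$ and $\Delta\ge1$ there is an $M$ with the following property. Let $g_1,\dots,g_N$ map the nonempty subsets of $\{1,\dots,M\}$ to $\mathbf R^\Delta$. Then there are pairwise disjoint sets $A_1,\dots,A_N$, and sets $A'_1,\dots,A'_N$ with a common element, such that the $N\Delta$ coordinates of $(g_v(A_v))_v$ are ranked exactly as those of $(g_v(A'_v))_v$.*

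**Proposition 3.** *Let $n=8N^2$ with $N\ge2$.*

*i. There is a research problem with $n$ projects and $U>0$ in which every culling strategy earns less than $9U/\sqrt n$.*

*ii. For every $d$ and every index rule of dimension $d$, there is a research problem with $n$ projects and $U>0$ in which the rule earns less than $32U/\sqrt n$.*

Part *i* shows that Proposition 1 is tight up to a constant factor. In part *ii* the problem depends on the rule, but the constant does not depend on $d$.

## 5 Extensions

### 5.1 Complementary Projects

Forand also considers successes that accumulate: each pays 1 and closes only the project that produced it. In the notation of Section 2, a success then has outcome $\varnothing$ instead of $\dagger$.

**Proposition 4.** *Propositions 1–3 also hold for research problems in which successes accumulate.*

The lower bounds are thus caused by competition for the experimenter's time, and do not need competition for a single prize.

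### 5.2 Maintenance Costs that Change with Progress

The square-root guarantee does need each project's maintenance cost to be constant. Suppose instead that, in the general model of Section 2, an idle project in state $x$ costs $k(x)>0$ per unit of time.

**Proposition 5.** *With state-dependent maintenance costs, keeping only the best single project earns at least $U/n$. For every $\gamma\in(0,1)$, it is NP-hard to approximate $U$ within a factor $n^{1-\gamma}$, even for undiscounted deterministic projects with nonnegative trial payoffs.*

In this case the best exponent is attained by keeping no options open at all.

## 6 Conclusion

With many projects and interim news, a simple sequence of last chances can lose a factor of order $\sqrt n$. For finite-state projects with constant maintenance costs, a well-chosen sequence never loses more. Index rules do no better in the worst case, and polynomial-time methods cannot improve the exponent under standard complexity assumptions.

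The lower bounds concern relative losses. They use many widely separated time scales, described by numbers with polynomially many digits but exponential size. They do not settle the complexity of the problem with $n$ exponential projects and no interim news, or of problems whose rates and costs lie within polynomial ratios of one another.

## A Appendix

Draw in advance, independently across projects, the path that each project would follow under uninterrupted trials. A strategy reveals an initial segment of each path. The paths have finite expected length, so all sums below are integrable.

**Proof of Lemma 1.** For part *i*, the bound is zero unless both projects are tried. If the last trial of $j$ comes after the last trial of $i$, then $j$ is maintained during all trials of $i$, at cost $k_jT_i$. The other case is symmetric.

For part *ii*, run the strategy with the real project $i$ and simulated copies of the others. Stop when the simulated play stops or discards $i$. The simulated paths are independent of the path of $i$, so this is a randomised stopping rule. □

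**Proof of Proposition 1.** Equations (1), for all $i$ together, are the Bellman equations of a decision problem with $2\sum_i|X_i|$ states in which every policy terminates. One linear program solves them and yields an optimal policy. Started from a list with value $w$, this policy is a culling strategy. It remains to bound the payoff of an arbitrary strategy.

*Step 1: one project at a time.* Fix $i$ and take the stopping rule of Lemma 1(*ii*). Apply it at the head of the list $(i,i-m,\dots)$. Keep the queue until just before the first trial that would bring its cumulative maintenance cost above $w$. At that point discard the queue and continue with the same stopping rule.

The maintenance cost is at most $\min\{K_iT_i,w\}$. The continuation value $v_{i-m}$ is collected unless $K_iT_i>w$ or $E_i$ occurs. Hence

$$v_i\ge\mathbf EY_i-\mathbf E\min\{K_iT_i,w\}+v_{i-m}\big(1-\Pr[K_iT_i>w]-\Pr[E_i]\big).$$

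Since $0\le v_{i-m}\le w$ and $w\Pr[K_iT_i>w]\le\mathbf E\min\{K_iT_i,w\}$,

$$\mathbf EY_i\le v_i-v_{i-m}+w\Pr[E_i]+2\,\mathbf E\min\{K_iT_i,w\}.$$

Sum over $i$. The differences $v_i-v_{i-m}$ telescope to at most $mw$, and the events $E_i$ are disjoint. By Lemma 1(*i*), the strategy's payoff is at most $(m+1)w+\mathbf E\Phi$, where

$$\Phi=2\sum_i\min\{K_iT_i,w\}-\sum_{i<j}\min\{k_jT_i,k_iT_j\}.$$

*Step 2: a bound on $\Phi$ along every path.* Let $b(i)=\lceil i/m\rceil-1$ and $B=b(n)<n/m$. Projects with $b(i)=0$ have $K_i=0$, so omitting them can only increase $\Phi$. If $B=0$, then $\Phi\le0$. Otherwise, for $1\le b\le B$ put

$$\kappa_b=k_{bm},\qquad S_b=\kappa_1+\dots+\kappa_b,\qquad z_b=\frac{w}{S_b\kappa_b},$$

and let $S_0=0$. The sequence $z_b$ is nonincreasing. Because the costs are sorted, $k_i\ge\kappa_{b(i)}$ and $K_i\le S_{b(i)}$ for $i>m$.

For these $i$, write $a_i=\kappa_{b(i)}$ and $s_i=\min\{T_i/a_i,z_{b(i)}\}$. Then

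$$\min\{K_iT_i,w\}\le S_{b(i)}a_is_i,\qquad \min\{k_jT_i,k_iT_j\}\ge a_ia_j\min\{s_i,s_j\}.$$

With $I(s)=\{i>m:s_i>s\}$, it follows that

$$\Phi\le\int_0^{z_1}\Big[2\sum_{i\in I(s)}S_{b(i)}a_i-\sum_{i<j\in I(s)}a_ia_j\Big]ds.$$

Fix $s<z_1$. Let $\beta(s)$ be the largest $b$ with $z_b>s$, and write $S=S_{\beta(s)}$ and $Z=\sum_{i\in I(s)}a_i$. Every $i\in I(s)$ has $b(i)\le\beta(s)$, so $a_i\le S_{b(i)}\le S$. In particular $\sum_{i\in I(s)}a_i^2\le SZ$. The integrand is therefore at most

$$2SZ-\tfrac12(Z^2-SZ)=\tfrac52SZ-\tfrac12Z^2\le\tfrac{25}8S^2 .$$

Moreover,

$$\int_0^{z_1}S_{\beta(s)}^2\,ds=\sum_{b=1}^B(S_b^2-S_{b-1}^2)z_b\le\sum_{b=1}^B2S_b\kappa_bz_b=2Bw.$$

Thus $\Phi\le\frac{25}4Bw$, and

$$U\le\Big(m+1+\frac{25n}{4m}\Big)w\le(5\sqrt n+2)w.\qquad\square$$

**Proof of Lemma 2.** Call a project *abandoned* if it passes and is discarded before its verdict. A screening costs $\rho\delta=H/c-1$ and produces a pass with probability $1/c$. After passing, a project carried to its verdict yields $H$ net of direct costs, and an abandoned project yields at most 0. Every strategy therefore earns at most

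$$\mathbf E\big[\#\text{screenings}-H\cdot\#\text{abandoned projects}-\text{maintenance costs}\big],\tag{3}$$

with equality if no project is ever abandoned.

A project screened after the opening phase was maintained during the first stage-0 trial. This cost 1, which cancels its screening in (3). The expected number of screenings in the opening phase is $c\,\mathbf E|J|$, since each passes with conditional probability $1/c$. Hence the payoff is at most

$$\mathbf E\big[c|J|-H\cdot\#\text{abandoned members of }J-\text{cost of maintaining members of }J\big].\tag{4}$$

For part *i*, let $D_i\le\overline T$ be the total length of the stages that project $i$ would visit if it passed and were carried to its verdict. The opening phase reveals nothing about these variables, so $J$ is independent of $(D_i)_i$.

Consider a pair $i,j\in J$. If both reach a verdict, Lemma 1(*i*) attributes maintenance costs of at least $\min\{D_i,D_j\}$ to the pair. Otherwise, charge $\min\{D_i,D_j\}$ to an abandoned member of the pair. Each abandoned project is charged at most $n\overline T=H$ in total. So (4) is at most

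$$\mathbf E\Big[c|J|-\sum_{i<j\in J}\min\{D_i,D_j\}\Big].$$

If the sets of $i$ and $j$ share an element $e$, then $\mathbf E\min\{D_i,D_j\}\ge L^{-2e}t_e=c$. Conditioning on $J$ gives part *i*.

For part *ii*, keep only the copies for the $a$ disjoint sets. For each set in turn, screen its copies until one passes or none is left, and discard the unscreened copies. The expected number of screenings is

$$ac\big(1-(1-1/c)^c\big)\ge ac\,(1-\exp(-1))>\tfrac58ac.$$

Then carry every project that passed to its verdict, always trying one at the lowest stage.

Maintenance costs during screenings are at most $n^2\delta=1$. During stage-0 trials they are at most $a(a-1)$. Now condition on the projects that passed and fix $e\ge1$. At most one of them has $e$ in its set, and it reaches stage $e$ with probability $L^{-e}$. Any other project maintained during that trial is at a stage above $e$. Its path reaches such a stage with probability at most $L^{-e-1}$, independently. The expected maintenance cost of the stage-$e$ trial is thus at most

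$$(a-1)t_eL^{-2e-1}=\frac{a-1}{M}.$$

Total expected maintenance costs are at most $1+a(a-1)+(a-1)=a^2\le ac/8$. No project is abandoned, so (3) gives a payoff of at least $ac/2$.

For part *iii*, a culling strategy discards each member of $J$ before it screens the next. No stage is tried in the opening phase, so all members of $J$ but the last are abandoned. Since $H\ge c$, expression (4) is at most $c$. □

**Proof of Lemma 3.** In this proof, $t(x)$ and $R(x)$ refer to the auxiliary problem. For a small $\varepsilon>0$, put

$$\underline k=\overline k/\rho,\qquad\eta=\varepsilon\underline k,\qquad\overline u=\frac{G-\overline k}{G+r}.$$

Note that $\rho=n^2(N\overline T-1)$ exceeds $n$, $M$, $\overline T$ and $H$, and has polynomially many digits. I write $O(\varepsilon^j)$ for a quantity bounded in absolute value by $\rho^\lambda\varepsilon^j$ whenever $\varepsilon\le\rho^{-\lambda}$, for some $\lambda$ that depends only on $G$, $\overline k$ and $r$.

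*Step 1: the projects.* Take the auxiliary chain for $A$, and declare a verdict after total stage length $D$ to be *favourable* with probability

$$\pi(D)=\eta(H+\rho D)/\overline u=O(\varepsilon).$$

Each stage is reached by a unique path, so $D$ is determined by the last stage and the chain is still Markov. Let $\hat Q$ be its transition law and $\hat p(x)=O(\varepsilon)$ the probability of an eventual favourable verdict from $x$. Let $Q^+$ and $Q^-$ be the transition laws conditional on that event and on its complement. Then

$$\hat Q(x,\cdot)=\hat p(x)Q^+(x,\cdot)+(1-\hat p(x))Q^-(x,\cdot).\tag{5}$$

The research project is *Good* with prior probability equal to $\hat p$ at the initial state. While on trial, it leaves state $x$ at rate $1/(\varepsilon t(x))$, whatever its type. A *Bad* project then moves according to $Q^-$. A *Good* project succeeds with probability $G\varepsilon t(x)$ and otherwise moves according to $Q^+$. Its success rate is therefore exactly $G$.

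A failed screening or an unfavourable verdict reveals that the project is *Bad* and closes it. A favourable verdict reveals that it is *Good* and moves it to a final state, in which it succeeds at rate $G$.

Holding times are uninformative. The posterior odds at $x$ equal the odds of $\hat p(x)$ multiplied by $\prod_y(1-G\varepsilon t(y))$, where $y$ runs over the states preceding $x$. The posterior is thus a function of the state, as required, and

$$p(x)=\hat p(x)+O(\varepsilon^2).$$

By (5), an exit from $x$ is a success with probability $O(\varepsilon^2)$, and has any other outcome $y$ with probability $\hat Q(x,y)+O(\varepsilon^2)$. Discounting multiplies these probabilities by $1/(1+r\varepsilon t(x))=1+O(\varepsilon)$. The discounted length of the trial is $\varepsilon t(x)+O(\varepsilon^2)$.

*Step 2: the value of a favourable verdict.* No continuation in a research problem is worth more than $\overline u$. Indeed,

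$$Gp-\overline k-(r+Gp)\overline u\le0\quad\text{for all }p\in[0,1],$$

so the constant $\overline u>0$ satisfies the Bellman inequalities. After a favourable verdict, the experimenter obtains exactly $\overline u$ by discarding all other projects. It therefore suffices to study the *truncated* problem, in which a favourable verdict pays $\overline u$ and ends experimentation.

*Step 3: comparison.* The truncated and auxiliary problems have the same states and decisions. Let $\theta(x)$ be the probability of a verdict at $x$ in the auxiliary chain, and $D(x)$ the corresponding total stage length. With $j$ other projects maintained, a trial at $x$ in the truncated problem has expected payoff

$$\theta(x)\pi(D(x))\overline u-(\overline k+j\underline k)\varepsilon t(x)+O(\varepsilon^2)=\eta\big[R(x)-jt(x)+O(\varepsilon)\big].$$

Here $R(x)-jt(x)=O(1)$ is the payoff of the same trial in the auxiliary problem. The outcome distributions of the two trials differ by $O(\varepsilon)$ in total variation.

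A play has at most $n(M+2)$ trials. Couple the two plays until their outcomes first differ. This shows that a strategy earning $V$ in the auxiliary problem earns $\eta(V+O(\varepsilon))$ in the truncated problem, uniformly over strategies and over $A_1,\dots,A_N$.

Take $\varepsilon=\rho^{-\lambda}$, with the integer $\lambda$ large enough that the error term is at most 1. Both parts follow from Step 2. All data of the research problem are rational and computable in polynomial time. □

**Proof of Proposition 2.** Given a graph with $N$ vertices, number its vertices and edges together as $1,\dots,M$. Let $A_v$ consist of vertex $v$ and its incident edges. Two distinct vertices have intersecting sets exactly when they are adjacent, so $\alpha$ is the size of the largest independent set. Build the research problem of Lemma 3. It has $n=8N^2$ projects, and $n^{1/2-\gamma}\le3N^{1-2\gamma}$.

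For part *i*, (2) shows that an approximation of $U$ within $n^{1/2-\gamma}$, divided by $9N\eta$, approximates $\alpha$ within $9N^{1-2\gamma}$. This factor is at most $N^{1-\gamma}$ for large $N$, and Zuckerman's theorem applies.

For part *ii*, suppose that such a strategy exists. By (2) and Lemma 3(*i*), its induced strategy earns

$$V\ge\alpha N^{2\gamma}-1\ge\tfrac12\alpha N^{2\gamma}$$

for large $N$. Simulate its opening phase, which takes at most $n$ screenings. Delete from $J$ one member of each intersecting pair. The remaining projects correspond to an independent set $I$, and Lemma 2(*i*) gives

$$\mathbf E|I|\ge\frac Vc\ge\mu_0,\qquad\text{where }\mu_0=\frac{\alpha}{16N^{1-2\gamma}}.$$

Since $|I|\le N$, we have $|I|\ge\mu_0/2$ with probability at least $\mu_0/(2N)\ge1/(32N^2)$. The best of $O(N^2)$ independent simulations therefore approximates $\alpha$ within $32N^{1-2\gamma}$ with probability at least $2/3$. This factor is at most $N^{1-\gamma}$ for large $N$, so $\mathrm{NP}\subseteq\mathrm{BPP}$. □

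**Proof of Lemma 4.** Put $q=4(N\Delta)^2$ and $\sigma=(2N\Delta q+1)^\Delta\Delta^\Delta$. Choose an integer $h$ with

$$(1-1/N)^h<\frac1{4N\sigma},$$

and let $M=4N^2h^2$. Draw $A_1,\dots,A_N$ independently, each as the set of values taken by $h$ independent uniform draws from $\{1,\dots,M\}$.

Let $\nu$ be the sum of the distributions of the $N\Delta$ coordinates of $(g_v(A_v))_v$. Mark the points

$$\min\{y:\nu((-\infty,y])\ge l/q\},\qquad l=1,\dots,N\Delta q.$$

The marked points and the open intervals that they delimit partition $\mathbf R$ into at most $2N\Delta q+1$ *cells*. Each open cell has $\nu$-mass at most $1/q$.

The *$v$-signature* of a set $A$ records the cell of each coordinate of $g_v(A)$ and the ranking of these $\Delta$ coordinates among themselves. For each $v$ there are at most $\sigma$ signatures. Consider three events.

1. Two coordinates belonging to different $v$ lie in the same open cell. By independence, this has probability at most $(N\Delta)^2/q=1/4$.
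2. For some $v$, the set $A_v$ has a $v$-signature whose probability is below $1/(4N\sigma)$. This has probability at most $1/4$.
3. Two of the sets intersect. This has probability at most $N^2h^2/M=1/4$.

Fix a realisation in which none of these occurs. Its sets are pairwise disjoint. Since the first event does not occur, its signatures determine the ranking of all $N\Delta$ coordinates.

Let $W_v$ be the union of all sets with the same $v$-signature as $A_v$. A random set has that signature only if all $h$ draws fall in $W_v$. Hence $(|W_v|/M)^h\ge1/(4N\sigma)$, and so $|W_v|>(1-1/N)M$. The $N$ sets $W_v$ must then share an element $e$. For each $v$, choose a set $A'_v$ that contains $e$ and has the same $v$-signature as $A_v$. The two families have the same signatures, and therefore the same ranking. □

**Proof of Proposition 3.** For part *i*, take $M=N$ and $A_v=\{v\}$. By (2), $U\ge3N^2\eta$. A culling strategy induces a culling strategy, so by Lemmas 2(*iii*) and 3(*i*) it earns at most

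$$(c+1)\eta\le9N\eta\le\frac{3U}N<\frac{9U}{\sqrt n}.$$

For part *ii*, let $\Delta=2dc$ and take $M$ from Lemma 4. By Lemma 3, the numbers $N$ and $M$ fix $\underline k$, $\eta$ and the project associated with each set. Reserve $c$ labels for each $v$. Let $g_v(A)$ list the indices that the rule assigns to the project for $A$, under each of these labels, in its initial state and at stage 0.

Lemma 4 now gives two research problems, one from pairwise disjoint sets and one from sets with a common element. Only initial states and stage 0 are observed in the opening phase, and their indices are ranked identically in the two problems. Screenings pass with probability $1/c$ in both auxiliary problems. Under the induced strategies, $J$ therefore has the same distribution in both. Let $\mu=\mathbf E|J|$.

If $\mu\le4$, consider the problem with disjoint sets, in which $U\ge3N^2\eta$. By Lemmas 2(*i*) and 3(*i*), the rule earns at most

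$$(4c+1)\eta\le33N\eta\le\frac{11U}N<\frac{32U}{\sqrt n}.$$

If $\mu>4$, consider the other problem, in which $C(J)=|J|(|J|-1)/2$. By the same lemmas and Jensen's inequality, the rule earns at most

$$\Big(c\,\frac{3\mu-\mu^2}2+1\Big)\eta\le(1-2c)\eta<0,$$

while $U>0$ by (2). □

**Proof of Proposition 4.** Proposition 1 already covers this case. For the other two, only Lemma 3 needs to be checked.

After a favourable verdict, the continuation value is at least $\overline u$, as before. The project known to be *Good* contributes at most $\overline u$, by Lemma 1(*ii*). The other projects contribute at most the sum of their probabilities of being *Good*, which is $O(\varepsilon)$. A favourable verdict has probability $O(\varepsilon)$, so truncating at the first one with payoff $\overline u$ lowers any strategy's payoff by at most $O(\varepsilon^2)=\eta\,O(\varepsilon)$.

A success before a favourable verdict has probability $O(\varepsilon^2)$ per trial. Changing its outcome from $\dagger$ to $\varnothing$ preserves the total variation bound in Step 3. The rest of the proof is unchanged. □

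**Proof of Proposition 5.** Lemma 1(*ii*) does not depend on maintenance costs. It bounds $\mathbf EY_i$ by the value of project $i$ alone, and $U\le\sum_i\mathbf EY_i$ under an optimal strategy. This gives the first claim.

For the second, take the sets $A_v$ from the proof of Proposition 2, and now let $n=N$ and $L=2MN$. Project $v$ visits the stages $e\in A_v$ in increasing order and then closes. Stage $e$ has length $L^e$ and maintenance cost $L^{-e}$. The last trial pays 1 and the others pay 0.

Let $J$ be the set of completed projects. Suppose that two of them share a stage $e$. While the first performs that stage, the second is maintained at a stage no higher than $e$, at a cost of at least $L^{-e}L^e=1$. The payoff is thus at most $|J|-C(J)\le\alpha$.

Conversely, keep the projects of a largest independent set and always try the one at the lowest stage. Each stage $e$ is performed at most once, and all idle projects are then at higher stages. Maintenance costs at most $NL^eL^{-e-1}=N/L$ per stage, and at most $MN/L=1/2$ in total. Hence $\alpha/2\le\alpha-1/2\le U\le\alpha$. An approximation of $U$ within $n^{1-\gamma}$ then approximates $\alpha$ within $2N^{1-\gamma}$, which is at most $N^{1-\gamma/2}$ for large $N$. Zuckerman's theorem completes the proof. □
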